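# How Much of the Uncertainty Set Must the Data Cover? Exact Rates for Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the coverage requirement of offline reinforcement learning (RL) in discounted tabular robust Markov decision processes with a Kullback–Leibler (KL) uncertainty set of radius $\sigma$. Shi and Chi obtained an $N^{-1/2}$ rate from $N$ samples, assuming that the data cover the optimal robust policy under *every* kernel in the uncertainty set. We determine how far this assumption can be weakened.

For every rectangular rule that selects the kernels to be covered, we identify the optimal rate $N^{-1/\kappa}$. Their algorithm attains it unchanged, and a new lower bound shows that the exponent cannot be improved, even if the worst-case kernels are also covered. We have $\kappa=2$ if and only if every transition distribution in the uncertainty set is within chi-square divergence $(1-\gamma)/\gamma$ of a covered one, where $\gamma$ is the discount factor.

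When the covered kernels form a smaller KL ball, we compute $\kappa$ through a sharp inequality between concentric KL balls. This gives the exact critical radius, below which the rate slows down. For small $\sigma$, that radius is only of order $\sigma^2/\log(1/\sigma)$.

## 1 Introduction

Offline RL learns a policy from a fixed dataset, so its success depends on which state-action pairs the data contain. For a standard Markov decision process (MDP), pessimistic algorithms need the data to cover a single distribution, the occupancy of an optimal policy (Rashidinejad et al., 2021; Li et al., 2022).

In a robust MDP (RMDP), an adversary perturbs the transitions and can steer the agent into states that the nominal model rarely visits. Shi and Chi (2022) addressed this with the *robust single-policy clipped concentrability coefficient* $C^\star_{\mathsf{rob}}$, which asks for coverage under all admissible perturbations. Their algorithm, DRVI-LCB, has a sample complexity linear in $C^\star_{\mathsf{rob}}/\varepsilon^2$, and they gave lower bounds with the same dependence.

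Those lower bounds do not show that the coefficient is the right one. On their hard instances, it has the same order as the coefficient computed from the nominal kernel alone. This raises a question:

> *Under which kernels must the data cover the optimal robust policy, and what is lost by covering fewer?*

### 1.1 Challenges in weakening robust coverage

- *Compounding mismatch.* A small difference between covered and admissible kernels accumulates along a trajectory. The resulting coefficients can differ by a factor exponential in the number of states (Remark 1), so a direct comparison is too weak.
- *Competition between two families.* A hard instance needs states that some admissible kernel reaches much more often than *every* covered kernel. An explicit answer requires the worst such configuration over nominal distributions of all support sizes.

### 1.2 Main contributions

Let $S$ be the number of states and $p$ a lower bound on the positive nominal transition probabilities. Let $C$ bound the concentrability coefficient computed over the covered kernels only.

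- **An exact exponent for every rectangular coverage rule.** We define $\kappa_p\ge2$ by a one-step variational problem. DRVI-LCB has error $\widetilde O((SC/(pN))^{1/\kappa_p})$ (Theorem 1). No estimator with polynomial dependence on $S$ and $C$ has a better exponent (Theorem 2). The lower bound holds after the burn-in period of Shi and Chi, and with the worst-case kernels covered.
- **A sharp inequality between KL balls.** We find the largest Rényi divergence from a point of a KL ball to a smaller concentric ball (Theorem 3). For coverage at radius $\tau<\sigma$, this gives upper and lower bounds that match in $S$, $C$, $p$ and $N$ up to logarithms.
- **The critical coverage radius.** The rate $N^{-1/2}$ holds exactly when $\tau\ge\tau^\star$, where (Theorem 4)
$$
\sigma-\tau^\star\sim(1-\gamma)\log\frac1{1-\gamma}\quad(\gamma\to1),\qquad
\tau^\star\sim\frac{\gamma\,\sigma^2}{4(1-\gamma)\log(1/\sigma)}\quad(\sigma\to0).
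$$

| Covered kernels | Optimal exponent of $1/\varepsilon$ | Source |
|---|---|---|
| KL ball of radius $\sigma$ | $2$ | Shi and Chi (2022) |
| KL ball of radius $\tau\in[\tau^\star,\sigma)$ | $2$ | this work |
| KL ball of radius $\tau\in(0,\tau^\star)$ | explicit $\kappa\in(2,\infty)$, independent of $p$ | this work |
| chi-square ball of any fixed radius | unbounded as $p\to0$ | this work |
| any rectangular rule | $\kappa_p$ | this work |

*Table 1: Sample complexity exponents for small $p$. The uncertainty set is always the KL ball of radius $\sigma$.*

### 1.3 Related works

**Robust offline RL.** Coverage conditions with a supremum over the uncertainty set also appear in Blanchet et al. (2023) and Wang et al. (2024). Sharper horizon dependence is known under a generative model, where coverage is automatic; see Shi et al. (2023) for total variation and chi-square sets, and Wang et al. (2026) for KL sets.

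Qualitatively, it is known that an opponent can make coverage of a single distribution insufficient. Cui and Du (2022) showed this for zero-sum Markov games, and He et al. (2025) gave exponentially hard instances for online robust RL. We know of no earlier characterization of the rate under an intermediate family of kernels.

**Weak overlap.** Hu and Wager (2023) and Mehrabi and Wager (2024) obtained slow minimax rates for off-policy evaluation by balancing the growth of likelihood ratios against mixing. Our truncation of likelihood ratios follows the same idea. Their setting compares two fixed dynamics, while ours compares two sets of dynamics.

**Tools.** The one-step concentration and pessimism arguments are those of Shi and Chi (2022). Our hitting estimate uses the classical Cramér–Lundberg change of measure (Asmussen and Albrecher, 2010). Reductions of divergence inequalities to small supports were developed by Harremoës and Vajda (2011) and Guntuboyina et al. (2014). Theorem 3 differs in having an inner minimization over a third distribution.

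### 1.4 Notation and paper organization

For a distribution $\mu$ on a finite set, $\mu_{\min}$ is its smallest positive entry, $|\mu|$ is its support size, and $\mu f=\sum_i\mu_if_i$. We write $\mathsf{kl}(a\|b)=\mathsf{KL}(\mathsf{Ber}(a)\|\mathsf{Ber}(b))$ and $\operatorname{logit}a=\log\frac a{1-a}$. For $x\in(0,1)$ and $t>0$, let
$$
m_t(x)=\max\{m\in[0,1]:\mathsf{kl}(m\|x)\le t\}.
$$

Section 2 sets up the problem. Section 3 treats general coverage rules, Section 4 treats smaller KL balls, and Section 5 concludes. The theorems are proved in the appendix.

## 2 Problem formulation: discounted RMDPs

### 2.1 Distributionally robust offline RL

Consider a state space $\mathcal S$ of size $S$, a finite action space, a known reward $r(s,a)\in[0,1]$, and a nominal kernel $P^0$. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. For $\sigma>0$, define
$$
\mathcal U^\sigma(\mu)=\{\nu:\mathsf{KL}(\nu\|\mu)\le\sigma\},\qquad \mathcal U^\sigma(P^0)=\bigotimes_{s,a}\mathcal U^\sigma(P^0_{s,a}).
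$$
A stationary, possibly randomized policy $\pi$ has discounted value $V^{\pi,P}$ under a kernel $P$. Its robust value is $V^{\pi,\sigma}=\inf_{P\in\mathcal U^\sigma(P^0)}V^{\pi,P}$.

We use two standard facts (Iyengar, 2005). First, for deterministic $\pi$, the function $V^{\pi,\sigma}$ is the fixed point of the monotone $\gamma$-contraction
$$
(\mathcal T^\pi V)(s)=r(s,\pi(s))+\gamma\inf_{\nu\in\mathcal U^\sigma(P^0_{s,\pi(s)})}\nu V.
$$
Second, some deterministic policy $\pi^\star$ maximizes the robust value at all states. We write $V^{\star,\sigma}=V^{\pi^\star,\sigma}$.

The data are $N$ independent transitions with $(s,a)\sim d^{\mathsf b}$ and $s'\sim P^0_{s,a}$. For an initial distribution $\rho$, the error of a policy is
$$
\mathsf{gap}(\pi)=\rho V^{\star,\sigma}-\rho V^{\pi,\sigma}.
$$

### 2.2 Coverage rules

A *coverage rule* $\mathcal V$ assigns to each finitely supported distribution $\mu$ a compact convex set $\mathcal V(\mu)$ of distributions on the support of $\mu$. We require that $\mu\in\mathcal V(\mu)$ and that $\mathcal V$ commute with relabeling of the support. Put $\mathcal V(P^0)=\bigotimes_{s,a}\mathcal V(P^0_{s,a})$.

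Let $d^{\star,P}$ be the normalized discounted occupancy of $\pi^\star$ under $P$, starting from $\rho$. With $0/0=0$, define
$$
C_{\mathcal V}=\max_{s,a}\ \max_{P\in\mathcal V(P^0)}\frac{\min\{d^{\star,P}(s,a),1/S\}}{d^{\mathsf b}(s,a)}.\tag{1}
$$
The choice $\mathcal V=\mathcal U^\sigma$ gives $C^\star_{\mathsf{rob}}$, as in Assumption 2 of Shi and Chi (2022). For a fixed $P$, the numerators in (1) sum to at least $1/S$, so $SC_{\mathcal V}\ge1$.

Compactness and convexity lose no generality. Maximizing $d^{\star,P}(s,a)$ over a product set is a discounted control problem, whose Bellman equation is unchanged by taking closed convex hulls.

## 3 Algorithm and theory: general coverage rules

### 3.1 The DRVI-LCB algorithm

We recall the algorithm of Shi and Chi (2022). Let $N(s,a)$ be the number of samples at $(s,a)$, let $\widehat P_{s,a}$ be the empirical next-state distribution, and let $\widehat P_{\min}(s,a)$ be its smallest positive entry. For $N\ge2$ and $\delta\in(0,1/2]$, set
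$$
\iota=\log\frac{2(1+\sigma)N^3SH}{\delta},\qquad \ell=\log\frac{4NS}{\delta}.
$$
For a fixed constant $c_{\mathsf b}\ge5$, the penalty is
$$
b(s,a)=\min\left\{\frac{c_{\mathsf b}H}{\sigma}\sqrt{\frac{\iota}{\widehat P_{\min}(s,a)N(s,a)}}+\frac{4H}{\sigma N},\ H\right\}+\frac2{\sigma N}.\tag{2}
$$
Starting from zero, the algorithm applies the operator
$$
(\widehat{\mathcal T}Q)(s,a)=\max\Big\{r(s,a)+\gamma\inf_{\nu\in\mathcal U^\sigma(\widehat P_{s,a})}\nu V-b(s,a),\ 0\Big\},\qquad V=\max_aQ(\cdot,a),
$$
$M$ times, where $\gamma^M\le1/(\sigma N)$. It returns the greedy policy $\widehat\pi$. If $N(s,a)=0$, the minimum in (2) is read as $H$ and the infimum as $0$.

### 3.2 The coverage exponent

For $\theta\in(0,1]$, define
$$
\Phi_\theta(\nu\|R)=\sum_{i:\nu_i>0}\nu_i\Big(\frac{\nu_i}{R_i}\Big)^\theta,\qquad
\Gamma_p(\theta)=\sup_{\mu:\,\mu_{\min}\ge p}\ \sup_{\nu\in\mathcal U^\sigma(\mu)}\ \min_{R\in\mathcal V(\mu)}\Phi_\theta(\nu\|R).
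$$
Here $\theta^{-1}\log\Phi_\theta$ is the Rényi divergence of order $1+\theta$. Set
$$
\theta_p=\max\{\theta\in(0,1]:\gamma\,\Gamma_p(\theta)\le1\},\qquad \kappa_p=1+1/\theta_p.\tag{3}
$$
The set in (3) is nonempty, because $R=\mu$ gives $\Gamma_p(\theta)\le p^{-\theta}$. Also, $\Phi_\theta$ is nondecreasing in $\theta$ and jointly lower semicontinuous in $(\theta,R)$. Hence $\Gamma_p$ is nondecreasing and lower semicontinuous, and the maximum exists.

Since $\Phi_1=1+\chi^2$, we have $\kappa_p=2$ if and only if
$$
\min_{R\in\mathcal V(\mu)}\chi^2(\nu\|R)\le\frac{1-\gamma}{\gamma}\qquad\text{whenever }\mu_{\min}\ge p\text{ and }\nu\in\mathcal U^\sigma(\mu).\tag{4}
$$

### 3.3 Performance guarantees

We use three quantities from Shi and Chi (2022).

- $P^\star_{\min}$ is the smallest positive entry of the rows $P^0_{s,\pi^\star(s)}$.
- $P^{\mathsf b}_{\min}$ is the smallest positive entry of the rows $P^0_{s,a}$ with $d^{\mathsf b}(s,a)>0$.
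- $d^{\mathsf b}_{\min}$ is the smallest positive entry of $d^{\mathsf b}$.

**Theorem 1.** *Let $\mathcal V$ be a coverage rule with $C_{\mathcal V}<\infty$. In each of the two cases below, with probability at least $1-\delta$,*
$$
\mathsf{gap}(\widehat\pi)\le c_0H\left(\frac{H^2SC_{\mathcal V}\,\iota^2}{\bar\sigma^2\,p\,N}\right)^{1/\kappa_p},\tag{5}
$$
*where $c_0$ depends only on $c_{\mathsf b}$.*

*(a) DRVI-LCB is run unchanged, and $N\ge48\log(NS/\delta)/(d^{\mathsf b}_{\min}P^{\mathsf b}_{\min})$. Here $p=P^\star_{\min}$ and $\bar\sigma=\sigma$.*

*(b) A number $p\le P^{\mathsf b}_{\min}$ is known, and the minimum in (2) is replaced by $H$ whenever $N(s,a)<12\ell/p$. Here $\bar\sigma=\min\{\sigma,1\}$, and no burn-in is needed.*

Under (4), case (a) is Theorem 3 of Shi and Chi (2022) with $C_{\mathcal V}$ in place of $C^\star_{\mathsf{rob}}$. The algorithm does not need to know $\mathcal V$.

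For the lower bound, call $(\mu,\nu)$ a *witness of order $k\ge2$* if $\mu_{\min}\ge p$, $\nu\in\mathcal U^\sigma(\mu)$, and
$$
\gamma\min_{R\in\mathcal V(\mu)}\Phi_{1/(k-1)}(\nu\|R)\ge1.
$$
By (3), a witness exists for every $k\in[2,\kappa_p)$. Call $P\in\mathcal U^\sigma(P^0)$ a *worst-case kernel* if $\rho V^{\pi^\star,P}=\rho V^{\star,\sigma}$.

**Theorem 2.** *Let $p\le e^{-2\sigma}/8$, $C\ge4$, $K\ge1$ and $N\ge KSC/p$. Put $\zeta=\sigma/\log^2(1/p)$, and define $\varepsilon$ in either of the following ways.*

*(a) Given a witness $(\mu,\nu)$ of order $k$, let $\beta=\sqrt{\gamma\mu_{\min}}$, $L=\lceil2H\log(N/\beta)\rceil$ and $S_0=(L+1)^{|\mu|}+3$. For $S\ge S_0$, set*
$$
\varepsilon=\frac{\gamma^2\beta\zeta H}{512\sqrt K}\left(\frac{SC}{S_0\,pN}\right)^{1/k}.
$$

*(b) For $S\ge3$, set $\varepsilon=\frac{\gamma\zeta H}{12}\sqrt{SC/(pN)}$.*

*Then there is a family of RMDPs $\{\mathcal M_\omega\}$ with $S$ states, two actions, and common $r$, $\rho$ and $d^{\mathsf b}$, such that*
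$$
\inf_{\widehat\pi}\max_\omega\ \mathbb P_\omega\{\mathsf{gap}(\widehat\pi)>\varepsilon\}\ge\frac18.
$$
*Every member satisfies $P^\star_{\min}=P^{\mathsf b}_{\min}=p$, $Nd^{\mathsf b}_{\min}P^{\mathsf b}_{\min}\ge K$ and $C_{\mathcal V}\le C$. The last bound still holds if all worst-case kernels are added to the maximum in (1).*

Part (b) is the usual two-point bound, included to cover the case $\kappa_p=2$.

**Corollary 1.** *Fix $\sigma$, $\gamma$, $\mathcal V$ and $p\le e^{-2\sigma}/8$. Consider all instances with $P^{\mathsf b}_{\min}\ge p$ and $C_{\mathcal V}\le C$. A sample size $\varepsilon^{-k}\operatorname{poly}(S,C,\log(1/\varepsilon))$ suffices for error $\varepsilon$ with probability $0.9$ if and only if $k\ge\kappa_p$. In particular, $k=2$ is possible if and only if (4) holds.*

Sufficiency follows from Theorem 1(b). For necessity, let $k<\kappa_p$. If $\kappa_p=2$, use Theorem 2(b). Otherwise, use Theorem 2(a) with a witness of order $k'>k$, $C=4$, $K=1$ and $S=S_0$. This gives error of order $N^{-1/k'}$ on only $\operatorname{polylog}(N)$ states.

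Two further consequences are worth noting.

- *Neither the burn-in nor the worst-case kernels improve the exponent.* Taking $K$ logarithmic in $N$ places the hard instances beyond the burn-in of Theorem 1(a), at only a logarithmic cost.
- *A chi-square ball of any fixed radius $c$ is inadequate.* Take $\mu=\mathsf{Ber}(p)$ and $\nu=\mathsf{Ber}(m)$ with $m=m_\sigma(p)$. Since $\mathsf{kl}(m\|p)\le m\log(1/p)$, we have $m\ge\sigma/\log(1/p)$. A covered distribution gives the same outcome mass at most $p+\sqrt{cp}$. For every $\theta>0$, it follows that $\Gamma_p(\theta)\ge m^{1+\theta}(p+\sqrt{cp})^{-\theta}\to\infty$ as $p\to0$. Thus $\kappa_p\to\infty$, and no sample bound polynomial in $(S,C,1/p,1/\varepsilon)$ exists.

## 4 Coverage over a smaller KL ball

We now take $\mathcal V=\mathcal U^\tau$ with $0<\tau<\sigma$.

### 4.1 The divergence between concentric KL balls

Define
$$
G(\theta)=\sup_{0<x\le e^{-\sigma}}\Phi_\theta\big(\mathsf{Ber}(m_\sigma(x))\,\|\,\mathsf{Ber}(m_\tau(x))\big),\qquad q=m_\tau(e^{-\sigma}).\tag{6}
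$$

**Theorem 3.** *For every finitely supported $\mu$, every $\nu\in\mathcal U^\sigma(\mu)$ and every $\theta\in(0,1]$,*
$$
\min_{R\in\mathcal U^\tau(\mu)}\Phi_\theta(\nu\|R)\le G(\theta),\qquad \min_{R\in\mathcal U^\tau(\mu)}\mathsf{KL}(\nu\|R)\le\log\frac1q.
$$
*Each inequality is an equality for some pair $(\mu,\nu)$ on two points. Moreover, $G$ is continuous and $G(\theta)\le(\sigma/\tau)^\theta$.*

The exponent is therefore determined by a one-dimensional maximization. Set
$$
\theta^\star=\max\{\theta\in(0,1]:\gamma G(\theta)\le1\},\qquad\kappa=1+1/\theta^\star.
$$

### 4.2 Performance guarantees

**Corollary 2.** *Fix $\gamma$ and $0<\tau<\sigma$. There are $p_0,c>0$ such that the following holds for $p\le p_0$, $C\ge4$, $N\ge SC/p$ and $S\ge c\log^2N$. Over instances with $S$ states, $P^{\mathsf b}_{\min}\ge p$ and $C_{\mathcal U^\tau}\le C$, the minimax error at confidence $0.9$ is*
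$$
\widetilde\Theta\left(\Big(\frac{SC}{pN}\Big)^{1/\kappa}\right).
$$
*The notation hides powers of $\log N$ and constants depending on $(\sigma,\tau,\gamma)$.*

Indeed, Theorem 3 gives $\kappa_p\le\kappa$, so Theorem 1(b) provides the upper bound. If $\kappa=2$, the lower bound is Theorem 2(b). If $\kappa>2$, continuity gives $\gamma G(\theta^\star)=1$. The extremal two-point pair is then a witness of order exactly $\kappa$ for all small $p$, and Theorem 2(a) applies.

To locate the transition, observe that $\kappa=2$ if and only if
$$
\Xi(\tau):=\max_{0<x\le e^{-\sigma}}\frac{(m_\sigma(x)-m_\tau(x))^2}{m_\tau(x)(1-m_\tau(x))}\le\frac{1-\gamma}\gamma.\tag{7}
$$
Let $\tau^\star$ be the infimum of the radii satisfying (7). Since $\Xi$ is nonincreasing and lower semicontinuous, $\kappa=2$ exactly when $\tau\ge\tau^\star$.

**Theorem 4.** *The exponent and the critical radius satisfy the following.*

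*(a) With $\bar\sigma=\min\{\sigma,1\}$, we have $\tau^\star\le\dfrac{\gamma\bar\sigma}{\gamma\bar\sigma+1-\gamma}\,\sigma<\sigma$.*

*(b) For all $0<\tau<\sigma$,*
$$
1+\frac{\log q}{\log\gamma}\le\kappa\le2+\frac{\log q}{\log\gamma}+\log\frac\sigma\tau.
$$

*(c) For fixed $\sigma$, as $\gamma\to1$, we have $\sigma-\tau^\star\sim(1-\gamma)\log\frac1{1-\gamma}$.*

*(d) For fixed $\gamma$, as $\sigma\to0$, we have $\tau^\star\sim\dfrac{\gamma\sigma^2}{4(1-\gamma)\log(1/\sigma)}$.*

Thus the assumption of Shi and Chi always has some slack. Against a weak adversary, the coverage radius can be roughly squared. For long horizons the slack is small, and any fixed reduction of the radius makes the exponent of $1/\varepsilon$ grow linearly in $H$.

**Remark 1.** Any reduction of the radius can decrease the coefficient exponentially. Consider a one-action chain $s_0,\dots,s_L$ started at $s_0$, with $L\ge1$. It advances with probability $e^{-\sigma}$ and otherwise enters an absorbing sink; from $s_L$ it always enters the sink. Put $d^{\mathsf b}(s_i)=(1-\gamma)(\gamma q)^i/2$, with the remaining mass on the sink. The largest occupancy of $s_i$ is $(1-\gamma)(\gamma q)^i$ at radius $\tau$, and $(1-\gamma)\gamma^i$ at radius $\sigma$. Since $(1-\gamma)\gamma^L\le1/(L+2)$, we get $C_{\mathcal U^\tau}\le2$ and $C^\star_{\mathsf{rob}}\ge2q^{-L}$.

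## 5 Conclusion

We determined the optimal sample complexity exponent of KL-robust offline RL under every rectangular coverage rule. In particular, the guarantee of DRVI-LCB extends exactly to the rules that satisfy (4). Three directions remain open.

- *Horizon factors.* Our bounds match in the exponent, but their prefactors do not match in $H$ and $\sigma$.
- *Very small state spaces.* The slow rates use polylogarithmically many states. Some growth is necessary, since on a fixed instance Theorem 1 with $\mathcal V=\mathcal U^\sigma$ eventually gives the rate $N^{-1/2}$, up to logarithms.
- *Episodic data.* We have not treated finite-horizon problems, where the behavior distribution must itself arise from nominal trajectories.

## Appendix A Preliminaries

**The robust expectation.** For $V$ with values in $[0,H]$, KL duality (Hu and Hong, 2013, Theorem 1) states that
$$
\inf_{\nu\in\mathcal U^\sigma(\mu)}\nu V=\sup_{\lambda>0}\big\{-\lambda\log(\mu e^{-V/\lambda})-\lambda\sigma\big\}.
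$$
The objective is negative for $\lambda>H/\sigma$, so those values can be discarded. Suppose that $|\widehat\mu_i-\mu_i|\le\eta\mu_i$ for all $i$, with $\eta\le1/2$. Replacing $\mu$ by $\widehat\mu$ then changes the logarithm by at most $2\eta$. Hence, simultaneously for all such $V$,
$$
\Big|\inf_{\nu\in\mathcal U^\sigma(\widehat\mu)}\nu V-\inf_{\nu\in\mathcal U^\sigma(\mu)}\nu V\Big|\le\frac{2\eta H}\sigma.\tag{8}
$$

**Chernoff bounds.** A binomial variable $X$ with mean $\bar X$ satisfies $\mathbb P(X<\bar X/2)\le e^{-\bar X/8}$. For $\eta\in(0,1]$, it also satisfies $\mathbb P(|X-\bar X|>\eta\bar X)\le2e^{-\eta^2\bar X/3}$.

**Bernoulli divergences.** We use
$$
(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\le\mathsf{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)},\tag{9}
$$
$$
\mathsf{kl}(a\|b)+\mathsf{kl}(b\|a)=(a-b)(\operatorname{logit}a-\operatorname{logit}b).\tag{10}
$$
By joint convexity of $\mathsf{kl}$, the function $m_t(x)$ is concave in $(t,x)$, and hence continuous. It is nondecreasing in $t$ by definition, and in $x$ because it is concave with $x\le m_t(x)\le1$.

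## Appendix B Analysis: general coverage rules

### B.1 Proof of Theorem 1

The following lemma transfers an error recursion from an uncovered kernel to a covered one.

**Lemma 1.** *Let $\nu$ and $R$ be Markov kernels on a finite set with $\gamma\Phi_\theta(\nu_s\|R_s)\le1$ for all $s$, where $\theta\in(0,1]$. Let $k=1+1/\theta$, and let $d^R$ be the normalized discounted occupancy of $R$ from $\rho$. Suppose that $0\le u\le H$, $e\ge0$, and $u(s)\le\gamma\nu_su+e(s)$ for all $s$. Then for every $y\ge1$,*
$$
\rho u\le\frac Hy+H\sqrt{(2+\log y)\,y^{k-2}\sum_sd^R(s)e(s)^2}.
$$

*Proof.* Run the chain under $\nu$ from $\rho$, and define
$$
W_t=\prod_{i<t}\frac{\nu_{s_i}(s_{i+1})}{R_{s_i}(s_{i+1})},\qquad T=\min\{t:W_t^\theta>y\}.
$$
By assumption, $\gamma^tW_t^\theta$ is a nonnegative supermartingale that starts at $1$. Optional stopping gives $\mathbb E\gamma^T\le1/y$, where $\gamma^\infty=0$. Iterating the recursion up to time $T$ and applying Cauchy–Schwarz gives
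$$
\rho u\le\frac Hy+\mathbb E\sum_{t<T}\gamma^te(s_t)
\le\frac Hy+\Big(\mathbb E\sum_{t<T}\gamma^tW_t\Big)^{1/2}\Big(\mathbb E\sum_{t\ge0}\gamma^t\frac{e(s_t)^2}{W_t}\Big)^{1/2}.
$$
By a change of measure, the last expectation is at most $H\sum_sd^R(s)e(s)^2$.

On $\{t<T\}$, we have both $W_t\le y^{k-2}W_t^\theta$ and $W_t\le y^{k-1}$. Therefore
$$
\mathbb E\sum_{t<T}\gamma^tW_t\le y^{k-2}\sum_{t\ge0}\min\{1,\gamma^ty\}\le y^{k-2}\big(\lceil H\log y\rceil+H\big)\le y^{k-2}H(2+\log y).\qquad\blacksquare
$$

We now treat cases (a) and (b) together. Note that $2\le\ell\le\min\{\iota,2\log(NS/\delta)\}$.

**Step 1: concentration.** Let $P_{\min}(s,a)$ be the smallest positive entry of $P^0_{s,a}$. Call $(s,a)$ *resolved* if $N(s,a)P_{\min}(s,a)\ge12\ell$. With probability at least $1-\delta$, both of the following hold.

- Every pair with $Nd^{\mathsf b}(s,a)\ge8\ell$ has $N(s,a)\ge Nd^{\mathsf b}(s,a)/2$.
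- Every resolved pair satisfies $|\widehat P_{s,a}-P^0_{s,a}|\le\eta P^0_{s,a}$ entrywise, where $\eta=\sqrt{3\ell/(N(s,a)P_{\min}(s,a))}\le1/2$.

Each statement concerns at most $N$ pairs. The Chernoff bounds, applied conditionally on the counts for the second statement, give total failure probability at most $(N+2NS)e^{-\ell}\le\delta$. We work on this event.

In both cases, every pair is resolved or has $b(s,a)\ge H$. In case (a), this holds because the burn-in makes every pair with $d^{\mathsf b}(s,a)>0$ resolved. At a resolved pair, $\widehat P_{\min}(s,a)/P_{\min}(s,a)\in[1/2,3/2]$. Hence (8) and $c_{\mathsf b}\ge5$ give
$$
\Big|\inf_{\nu\in\mathcal U^\sigma(\widehat P_{s,a})}\nu V-\inf_{\nu\in\mathcal U^\sigma(P^0_{s,a})}\nu V\Big|\le b(s,a)\quad\text{for all }(s,a)\text{ and }V\in[0,H]^{S}.\tag{11}
$$
Here we also used that the left side is at most $H$.

**Step 2: pessimism.** Let $\widehat Q$ be the last iterate and $\widehat V=\max_a\widehat Q(\cdot,a)$. The operator $\widehat{\mathcal T}$ is a monotone $\gamma$-contraction, it preserves the range $[0,H]$, and $0\le\widehat{\mathcal T}0\le1$. Thus
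$$
\widehat Q\le\widehat{\mathcal T}\widehat Q\le\widehat Q+\gamma^M\le\widehat Q+b.
$$
The first inequality and (11) give $\widehat V\le\mathcal T^{\widehat\pi}\widehat V$, and so $\widehat V\le V^{\widehat\pi,\sigma}$. The remaining inequalities and (11) give $\widehat V\ge\mathcal T^{\pi^\star}\widehat V-3b^\star$, where $b^\star(s)=b(s,\pi^\star(s))$.

Let $\nu_s$ minimize $\nu\widehat V$ over $\mathcal U^\sigma(P^0_{s,\pi^\star(s)})$. Then $u=V^{\star,\sigma}-\widehat V$ satisfies
$$
0\le u\le H,\qquad u(s)\le\gamma\nu_su+3b^\star(s),\qquad\mathsf{gap}(\widehat\pi)\le\rho u.\tag{12}
$$

**Step 3: bounding the penalty under a covered kernel.** Let $\mathcal S^\star$ be the set of states reachable from $\rho$ under $\pi^\star$ and $P^0$. Under $\pi^\star$, this set is closed for all kernels in $\mathcal U^\sigma(P^0)$ and $\mathcal V(P^0)$. Since $C_{\mathcal V}<\infty$, each $s\in\mathcal S^\star$ has $n_s:=Nd^{\mathsf b}(s,\pi^\star(s))>0$. In both cases, it follows that $P_{\min}(s,\pi^\star(s))\ge p$.

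With $c_2=2c_{\mathsf b}+6$, we have
$$
b^\star(s)\le\frac{c_2H}{\bar\sigma}\sqrt{\frac\iota{pn_s}}\qquad(s\in\mathcal S^\star).
$$
This follows from Step 1 and (2) in case (a), and in case (b) when $pn_s\ge24\ell$. In the remaining case, it follows from $b^\star(s)\le H+2/(\sigma N)$.

By (3), for each $s\in\mathcal S^\star$ there is $R_s\in\mathcal V(P^0_{s,\pi^\star(s)})$ with $\gamma\Phi_{\theta_p}(\nu_s\|R_s)\le1$. Completing these rows with those of $P^0$ gives a kernel in $\mathcal V(P^0)$. By (1),
$$
\sum_{s\in\mathcal S^\star}\frac{d^R(s)}{d^{\mathsf b}(s,\pi^\star(s))}\le C_{\mathcal V}\sum_s\big(1+Sd^R(s)\big)=2SC_{\mathcal V}.
$$
Writing $x=H^2SC_{\mathcal V}\iota^2/(\bar\sigma^2pN)$, we obtain $\sum_sd^R(s)b^\star(s)^2\le2c_2^2x/\iota$.

**Step 4: choosing the truncation level.** If $x\ge1$, then (5) is trivial. Otherwise, put $y=x^{-1/\kappa_p}$. Since $SC_{\mathcal V}\ge1$, we have $\log y\le\frac12\log(\sigma^2N)\le\iota$. Applying Lemma 1 to (12) on $\mathcal S^\star$ gives
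$$
\mathsf{gap}(\widehat\pi)\le\frac Hy+6c_2H\sqrt{y^{\kappa_p-2}x}=(1+6c_2)Hx^{1/\kappa_p}.\qquad\blacksquare
$$

### B.2 Proof of Theorem 2

For part (a), we place a hard decision at the end of a random walk. The adversary reaches it with discounted probability of order $1/y$, while every covered kernel reaches it with discounted probability at most $y^{-k}$.

#### B.2.1 Construction of hard problem instances

**Lemma 2.** *For a witness $(\mu,\nu)$ of order $k$, there is a function $f$ on the support of $\mu$ such that*
$$
0\le f\le1/\beta,\qquad\gamma\,\nu f=1,\qquad\gamma\,Rf^k\le1\quad\text{for all }R\in\mathcal V(\mu).
$$

*Proof.* Put $\theta=1/(k-1)$. Let $\bar R$ minimize $\Phi_\theta(\nu\|\cdot)$ over $\mathcal V(\mu)$, with minimum $\bar\Phi\in[1/\gamma,\infty)$. Set $w_i=\nu_i/\bar R_i$, with $w_i=0$ when $\nu_i=0$.

The gradient of $\Phi_\theta(\nu\|\cdot)$ at $\bar R$ is $-\theta w^{1+\theta}$. Since $\mathcal V(\mu)$ is convex, first-order optimality gives
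$$
Rw^{1+\theta}\le\bar Rw^{1+\theta}=\bar\Phi\qquad\text{for all }R\in\mathcal V(\mu).
$$
Take $f=w^\theta/(\gamma\bar\Phi)$. Then $\gamma\nu f=1$ and $\gamma Rf^k\le(\gamma\bar\Phi)^{1-k}\le1$. The choice $R=\mu$ gives $f\le(\gamma\mu_{\min})^{-1/k}\le1/\beta$. ∎

**Parameters.** Set
$$
J=\Big\lfloor\frac S{S_0}\Big\rfloor,\qquad\xi=\frac K{Np},\qquad y=(JC\xi)^{-1/k},\qquad\Delta=\frac1{\sqrt{8K}},\qquad p'=(1+\Delta)p.
$$
The assumptions imply $\xi\le1/(SC)$, $1\le y\le N$ and $p'\le2p\le1/4$.

**Transitions.** For $\omega\in\{0,1\}^J$, the model $\mathcal M_\omega$ has $J$ disjoint blocks, and any leftover states are absorbing. Block $j$ contains a decision state $z_j$, an absorbing good state, and an absorbing bad state. It also contains one *walk state* for each $\mathbf n\in\mathbb Z_{\ge0}^{|\mu|}$ with $\sum_in_i\le L$. Each block thus has at most $S_0$ states.

Write $F(\mathbf n)=\prod_if_i^{n_i}$, with $0^0=1$. At a walk state $\mathbf n$, both actions have the same effect:

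- If $F(\mathbf n)\ge y$, the next state is $z_j$.
- If $F(\mathbf n)<y$ and $\sum_in_i=L$, the state is absorbing.
- Otherwise, coordinate $i$ is increased by one with probability $\mu_i$.

At $z_j$, action $\omega_j$ leads to the bad state with probability $p$, and action $1-\omega_j$ does so with probability $p'$. The remaining mass goes to the good state.

**Rewards.** Good states have reward $1$. Bad, decision and leftover states have reward $0$. The robust values of the two actions at $z_j$ are therefore
$$
Q_+=\gamma H(1-m_\sigma(p)),\qquad Q_-=\gamma H(1-m_\sigma(p')).
$$
Let $D=Q_+-Q_-$ and $v_0=Q_+-D/4\in[0,H]$. Every walk state has reward $v_0/H$.

We claim that
$$
D\ge\gamma H\zeta\Delta/2.\tag{13}
$$
For $x\in[p,2p]$, we have $\mathsf{kl}(\frac12\|x)>-\frac12\log(8p)\ge\sigma$. Hence $m=m_\sigma(x)<1/2$, and $\lambda:=\operatorname{logit}m-\operatorname{logit}x\le\log(1/p)$. By (10), $m-x\ge\sigma/\lambda$. Differentiating $\mathsf{kl}(m\|x)=\sigma$ gives
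$$
m_\sigma'(x)=\frac{m-x}{x(1-x)\lambda}\ge\frac\sigma{x\lambda^2}\ge\frac\zeta x.
$$
Integrating over $[p,p']$ and using $\log(1+\Delta)\ge\Delta/2$ proves (13).

**The dataset.** Let $\rho$ be uniform on the origins $\mathbf 0_j$ of the blocks. Give each pair $(z_j,a)$ mass $\xi$ under $d^{\mathsf b}$, and spread the remaining mass uniformly over all other pairs. Since $2J\xi\le1/2$, each other pair has mass at least $1/(4S)\ge1/(SC)\ge\xi$. Thus $P^\star_{\min}=P^{\mathsf b}_{\min}=p$ and $Nd^{\mathsf b}_{\min}P^{\mathsf b}_{\min}=K$.

#### B.2.2 Hitting probabilities, values and coverage

Start at $\mathbf 0_j$. Let $F_t$ be the value of $F$ after $t$ walk steps, and let $T$ be the first time at which $F_t\ge y$. The discounted probability of reaching $z_j$ is
$$
h_j(\pi,P)=\mathbb E_{\pi,P}[\gamma^{T+1};\,T\le L].
$$

**Lemma 3.** *For every policy $\pi$ and every $P\in\mathcal V(P^0)$, we have $h_j(\pi,P)\le y^{-k}$. If instead $P$ draws every walk step from $\nu$, then $h_j(\pi,P)\ge\gamma\beta/(2y)$.*

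*Proof.* For $P\in\mathcal V(P^0)$, Lemma 2 shows that $\gamma^tF_t^k$, stopped at $T\wedge L$, is a supermartingale. It starts at $1$, which gives the first bound.

For the second bound, note that $\widetilde\nu_i=\gamma\nu_if_i$ is a probability distribution. A path of length $t$ has likelihood ratio $\gamma^tF_t$ under $\widetilde\nu$ relative to $\nu$. Also, $F_{T\wedge L}\le y/\beta$. Therefore
$$
\mathbb E_\nu[\gamma^T;T\le L]\ge\frac\beta y\,\mathbb E_\nu[\gamma^TF_T;T\le L]=\frac\beta y\,\mathbb P_{\widetilde\nu}(T\le L).
$$
Under $\widetilde\nu$, the increments of $\log F_t$ are independent and bounded, with mean $\mathsf{KL}(\widetilde\nu\|\nu)+\log(1/\gamma)\ge1/H$. Wald's identity gives
$$
\mathbb E_{\widetilde\nu}[T\wedge L]\le H\log(y/\beta)\le L/2.
$$
Hence $\mathbb P_{\widetilde\nu}(T\le L)\ge1/2$. ∎

**Value functions.** The choice of rewards gives
$$
V^{\pi,P}(\mathbf 0_j)=v_0+h_j(\pi,P)\big(V^{\pi,P}(z_j)-v_0\big).\tag{14}
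$$
Every optimal policy selects $\omega_j$ at $z_j$. Thus $V^{\pi^\star,P}(z_j)\ge v_0+D/4$ for all $P\in\mathcal U^\sigma(P^0)$, and $V^{\star,\sigma}(\mathbf 0_j)\ge v_0$.

Suppose that $\pi(\omega_j\mid z_j)\le1/2$. The adversary can reduce the value at $z_j$ to at most $Q_+-D/2=v_0-D/4$, and can use $\nu$ on the walk. By (14) and Lemma 3,
$$
V^{\star,\sigma}(\mathbf 0_j)-V^{\pi,\sigma}(\mathbf 0_j)\ge\frac{\gamma\beta D}{8y}.\tag{15}
$$

**Concentrability.** For $P\in\mathcal V(P^0)$, Lemma 3 gives $h_j(\pi^\star,P)\le y^{-k}$. We show that the same holds for a worst-case kernel $P$.

Such a kernel attains $V^{\star,\sigma}$ at every $\mathbf 0_j$. Compare it with the kernel that is nominal on the walk and minimizes the value at $z_j$. By (14),
$$
h_j(\pi^\star,P)\frac D4\le V^{\star,\sigma}(\mathbf 0_j)-v_0\le h_j(\pi^\star,P^0)\frac D4\le y^{-k}\frac D4.
$$
For both kinds of kernel, then,
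$$
d^{\star,P}(z_j)=(1-\gamma)h_j(\pi^\star,P)/J\le y^{-k}/J=C\xi.
$$
All pairs at other states have $d^{\mathsf b}\ge1/(SC)$. So every ratio in (1) is at most $C$.

#### B.2.3 Establishing the minimax lower bound

**Part (a).** Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. By (9), the KL divergence between the two laws of the data is
$$
N\xi\big(\mathsf{kl}(p\|p')+\mathsf{kl}(p'\|p)\big)\le\tfrac83N\xi p\Delta^2=\tfrac13.\tag{16}
$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

Draw $\omega$ uniformly. For any estimator, each event $\{\widehat\pi(\omega_j\mid z_j)\le1/2\}$ then has probability at least $1/4$. Let $Z$ be the fraction of these events that occur. Since $Z\le1$, we have $\mathbb P(Z>1/8)\ge\mathbb EZ-1/8\ge1/8$.

Every block contributes a nonnegative amount to the gap. On $\{Z>1/8\}$, (13) and (15) therefore give
$$
\mathsf{gap}(\widehat\pi)>\frac{\gamma\beta D}{64y}\ge\frac{\gamma^2\beta\zeta H}{128\sqrt{8K}}\Big(\frac{KJC}{Np}\Big)^{1/k}\ge\varepsilon.
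$$
The last step uses $K\ge1$, $J\ge S/(2S_0)$ and $k\ge2$.

**Part (b).** Use a single decision state with its good and bad states, no walk, and $\rho$ concentrated on the decision state. Take $\xi=1/(SC)$ and $\Delta=\sqrt{SC/(8pN)}$, and define $d^{\mathsf b}$ as before.

Every pair has mass at least $1/(SC)$. Hence the ratios in (1) are at most $C$ for all kernels, and $Nd^{\mathsf b}_{\min}p\ge K$. The bounds (13) and (16) still hold. With probability at least $1/4$, the gap is therefore at least $D/2\ge\gamma H\zeta\Delta/4>\varepsilon$. ∎

## Appendix C Analysis: coverage over a smaller KL ball

For $\theta\in(0,1]$, let $\log_\theta w=(w^\theta-1)/\theta$, and let $\log_0=\log$. Define
$$
\mathsf D_\theta(\nu\|R)=\sum_i\nu_i\log_\theta(\nu_i/R_i).
$$
Then $\mathsf D_0=\mathsf{KL}$, $\mathsf D_1=\chi^2$ and $\Phi_\theta=1+\theta\mathsf D_\theta$.

This is the $f$-divergence with generator $w\log_\theta w-w+1$. The generator and its derivative vanish at $1$, and its second derivative is $(1+\theta)w^{\theta-1}$. Comparing second derivatives gives
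$$
\nu\le BR\quad\Longrightarrow\quad\mathsf D_\theta(\nu\|R)\le(1+\theta)B^\theta\,\mathsf{KL}(\nu\|R).\tag{17}
$$
For Bernoulli laws we write $\mathsf D_\theta(a\|b)$. By convexity, on $\{a\ge b\}$ this is nondecreasing in $a$ and nonincreasing in $b$.

For $x\in(0,e^{-\sigma}]$, write
$$
m=m_\sigma(x),\qquad n=m_\tau(x),\qquad g=\sigma-\tau,\qquad\alpha=\operatorname{logit}n-\operatorname{logit}x.
$$
Then $x<n<m\le1$, $\mathsf{kl}(m\|x)=\sigma$ and $\mathsf{kl}(n\|x)=\tau$. Convexity of $\mathsf{kl}(\cdot\|x)$ gives
$$
m-n\le\frac g\tau(n-x),\qquad\text{and hence}\qquad\frac mn\le\frac\sigma\tau.\tag{18}
$$
Direct expansion and (10) give, respectively,
$$
g=\mathsf{kl}(m\|n)+(m-n)\alpha,\qquad\tau\le n\alpha.\tag{19}
$$

### C.1 Proof of Theorem 3

**Step 1: two-point pairs.** For $\mu=\mathsf{Ber}(x)$ and $\nu=\mathsf{Ber}(m)$, monotonicity shows that the minimum over $\mathcal U^\tau(\mu)$ is attained at $\mathsf{Ber}(n)$.

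The objective in (6) is continuous in $x$ and exceeds $1$. By (18), it is at most $1+m(\sigma/\tau)^\theta$, which tends to $1$ as $x\to0$. So the supremum in (6) is attained, which gives the first equality case. The choice $x=e^{-\sigma}$ has $m=1$ and $n=q$, which gives the second.

By (18), $G(\theta)\le(\sigma/\tau)^\theta$ for every $\theta>0$. As a finite supremum of convex functions of $\theta$ on $(0,\infty)$, $G$ is continuous.

**Step 2: dualizing the inner minimum.** Fix $\theta\in[0,1]$, $\mu$ and $\nu\in\mathcal U^\sigma(\mu)$. Put $v=\min_{R\in\mathcal U^\tau(\mu)}\mathsf D_\theta(\nu\|R)$. We may assume that $v>0$.

Let $X=\nu/\mu$, viewed as a random variable under $\mu$. Then $v$ is the value of the convex program
$$
\inf\big\{\mathbb E[X\log_\theta(X/Y)]:\ Y>0,\ \mathbb EY=1,\ \mathbb E[Y\log Y]\le\tau\big\}.
$$
The point $Y\equiv1$ satisfies Slater's condition. So there are $\lambda\ge0$ and $\eta\in\mathbb R$ such that $v=\mathbb E\varphi(X)$, where
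$$
\varphi(l)=\inf_{y>0}\big\{l\log_\theta(l/y)+\lambda(y\log y-\tau)+\eta(y-1)\big\}.
$$
If $\lambda=0$, letting $y\to l$ would give $\varphi(l)\le\eta(l-1)$, and then $v\le0$. Hence $\lambda>0$.

For any other pair $(\mu',\nu')$ with likelihood ratio $X'$, weak duality with the same multipliers gives
$$
\mathbb E\varphi(X')\le\min_{R\in\mathcal U^\tau(\mu')}\mathsf D_\theta(\nu'\|R).\tag{20}
$$

**Step 3: the curvature of $\varphi$.** The expression defining $\varphi$ is strictly convex in $y$. With $w=l/y$, its stationarity condition is $w^{1+\theta}=\lambda(1+\log y)+\eta$. Equivalently,
$$
y=y_0e^{w^{1+\theta}/\lambda},\qquad l=y_0we^{w^{1+\theta}/\lambda},\qquad y_0=e^{-1-\eta/\lambda}.
$$
The map $w\mapsto l$ is an increasing homeomorphism of $[0,\infty)$, with positive derivative on $(0,\infty)$. Thus $\varphi$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$.

The envelope theorem gives $\varphi'(l)=\log_\theta w+w^\theta$. Differentiating $\varphi'$ and $\log l$ with respect to $\log w$ yields
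$$
\frac1{l\varphi''(l)}=A(w):=\frac{w^{-\theta}}{1+\theta}+\frac w\lambda.\tag{21}
$$
The function $A$ is strictly convex if $\theta>0$, and strictly increasing if $\theta=0$.

**Step 4: reduction to two atoms.** Let $\bar l=\max X>1$. Maximize $\mathbb E\varphi(X')$ over laws on $[0,\bar l]$ subject to $\mathbb EX'=1$ and $\mathbb E[X'\log X']\le\sigma$. A maximizer exists by weak compactness, and its value is at least $v$.

Point masses near $1$ satisfy the inequality constraint strictly and move the mean in both directions. Hence Lagrange multipliers $a\in\mathbb R$ and $c\ge0$ exist. The maximizing law is supported on the global maximizers over $[0,\bar l]$ of
$$
\psi(l)=\varphi(l)-al-c\,l\log l.
$$

By (21), $\psi''(l)$ has the sign of $1-cA(w)$. So $[0,\bar l]$ splits into three consecutive closed intervals, possibly degenerate, on which $\psi$ is strictly concave, strictly convex, and strictly concave. Each outer interval contains at most one global maximizer, and the interior of the middle interval contains none.

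The maximizing law thus has at most two atoms. When $\theta=0$, the first interval can be taken to be $\{0\}$.

**Step 5: finishing the proof.** The maximizing law is not the point mass at $1$, since (20) would then give $v\le0$. So it has atoms $l_1>1>l_2$, with weights $x$ and $1-x$. It is the law of the likelihood ratio of $\mathsf{Ber}(xl_1)$ to $\mathsf{Ber}(x)$, where $x<xl_1\le m_\sigma(x)$. By (20) and monotonicity,
$$
v\le\mathsf D_\theta\big(m_\sigma(x)\,\|\,m_\tau(x)\big).
$$
If $x\ge e^{-\sigma}$, then $m_\sigma(x)=1$ and $m_\tau(x)\ge q$. The right side is then at most $\log_\theta(1/q)$, its value at $x=e^{-\sigma}$. For $\theta>0$, we conclude in all cases that $1+\theta v\le G(\theta)$.

For $\theta=0$, Step 4 gives $l_2=0$. Hence $xl_1=1$, which forces $x\ge e^{-\sigma}$. Thus $v\le\log(1/q)$. ∎

### C.2 Proof of Theorem 4

Write
$$
\chi^2_x=\frac{(m-n)^2}{n(1-n)}=\frac{(m-n)^2}n+\frac{(m-n)^2}{1-n},
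$$
so that $\Xi(\tau)=\max_x\chi^2_x$. All $o(1)$ terms below are uniform in $x$.

**Part (a).** By (18),
$$
\chi^2_x\le\frac g\tau\,U,\qquad U=\frac{(m-n)(n-x)}{n(1-n)}\le1.
$$
We also have
$$
\frac{(m-n)(n-x)}n=m+x-n-\frac{mx}n\le(\sqrt m-\sqrt x)^2.
$$
The same inequality holds with $(m,n,x)$ replaced by $(1-m,1-n,1-x)$. Adding the two and using (9) gives $U\le\sigma$. Hence $\Xi(\tau)\le\bar\sigma(\sigma-\tau)/\tau$, and the claim follows from (7).

**Part (b).** The choice $x=e^{-\sigma}$ gives $G(\theta)\ge q^{-\theta}$. Thus $\gamma q^{-\theta^\star}\le1$, which is the lower bound.

The upper bound is trivial if $\kappa=2$. Otherwise, $\theta=\theta^\star$ satisfies $G(\theta)=1/\gamma$. Put $a=1+\log(\sigma/\tau)$, and let $x$ attain (6). By (17), (18) and the KL inequality of Theorem 3,
$$
\frac{\log(1/\gamma)}\theta\le\frac{1-\gamma}{\gamma\theta}=\mathsf D_\theta(m\|n)\le e^{a\theta}\,\mathsf{kl}(m\|n)\le e^{a\theta}\log\frac1q.
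$$
Therefore $\log q/\log\gamma\ge e^{-a\theta}/\theta\ge1/\theta-a$, which is the upper bound.

**Part (c).** Fix $\sigma$. We show that $\Xi(\sigma-g)\sim g/\log(1/g)$ as $g\to0$.

For the lower bound, take $x=e^{-\sigma}$. By (18), $1-q\to0$. By (19),
$$
g=(1-q)\log\frac1{1-q}+O(1-q).
$$
Hence $\Xi\ge1-q\sim g/\log(1/g)$.

For the upper bound, (18) gives $(m-n)^2/n\le(g/\tau)^2$, which is negligible. We bound the other term in two cases.

- If $1-n\ge g\log^2(1/g)$, then (18) gives $(m-n)^2/(1-n)\le g/(\tau^2\log^2(1/g))$.
- Otherwise, $\alpha\ge(1-o(1))\log(1/g)$, because $x\le e^{-\sigma}$. Then (19) gives $(m-n)^2/(1-n)\le m-n\le g/\alpha$.

This proves the asymptotic formula. For fixed $a>0$ and $g=a(1-\gamma)\log\frac1{1-\gamma}$, it gives $\Xi\sim a(1-\gamma)$. So (7) eventually holds if $a<1$ and eventually fails if $a>1$.

**Part (d).** Put $\Lambda=\log(1/\sigma)$ and $\tau=a\sigma^2/\Lambda$, with $a>0$ fixed. We show that $\Xi(\tau)\to1/(4a)$ as $\sigma\to0$.

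For the lower bound, take $x=\sigma^3$. For each fixed $c>0$,
$$
\mathsf{kl}(c\sigma/\Lambda\,\|\,x)\sim2c\sigma,\qquad\mathsf{kl}(c\tau/\Lambda\,\|\,x)\sim c\tau.
$$
Hence $m\sim\sigma/(2\Lambda)$ and $n\sim\tau/\Lambda$. It follows that $\chi^2_x\sim m^2/n\to1/(4a)$.

For the upper bound, there are again two cases.

- If $m/n\le1/(\sigma\Lambda)$, then (17) and (19) give $\chi^2_x\le2\,\mathsf{kl}(m\|n)/(\sigma\Lambda)\le2/\Lambda$.
- Otherwise, $n=o(m)$ and $\mathsf{kl}(m\|n)\ge m\log(m/n)-m\ge(1-o(1))m\Lambda$. By (19),
$$
\sigma\ge(1-o(1))\,m(\Lambda+\alpha)\ge(2-o(1))\,m\sqrt{\Lambda\alpha}.
$$
Using $1/n\le\alpha/\tau$, we get
$$
\chi^2_x\le(1+o(1))\frac{m^2}n\le(1+o(1))\frac{\sigma^2}{4\Lambda\tau}=\frac{1+o(1)}{4a}.
$$

Thus (7) eventually holds if $a>\gamma/(4(1-\gamma))$ and eventually fails if $a<\gamma/(4(1-\gamma))$. ∎
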